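# Adaptation to Nonlocal Dependence in Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion language model writes $L$ tokens in $K<L$ iterations by sampling several tokens at once, and it pays for the dependence it ignores. Zhao and Cai (2026) gave two distribution-agnostic unmasking schedules with Kullback–Leibler (KL) errors $\widetilde O(\mathsf{TC}/K)$ and $\widetilde O(\mathsf{DTC}/K)$, where $\mathsf{TC}$ and $\mathsf{DTC}$ are the total correlation and the dual total correlation. Both quantities are of order $L$ already for a Markov chain.

We show that dependence between nearby tokens need not be paid for. We construct one schedule, determined by $K$ and $L$ alone, whose error on every distribution is
$$O\Big(\frac{\log(2L/K)}{K}\,\mathcal C_r\Big),\qquad r\asymp \frac{K}{\log(2L/K)} .$$
Here $\mathcal C_r$ measures dependence beyond distance $r$. It never exceeds $\min\{\mathsf{TC},\mathsf{DTC}\}$, and it is at most a constant times the aggregate unmasking growth complexity used in later refinements. It vanishes on order-$r$ Markov chains and on $r$-dependent processes, and it is at most $\log M$ on mixtures of $M$ such chains. On targets of this kind, the number of iterations drops from $\Omega(L)$ to $O(\log L)$. Both the prefactor and the range $r$ are optimal up to constants, even among policies that know the target. The result extends to arbitrary graphs, with an additive cost given by treedepth.

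## 1 Introduction

Masked diffusion is a leading approach to non-autoregressive text generation (Austin et al., 2021; Sahoo et al., 2024; Nie et al., 2025). Sampling starts from a fully masked sequence and fills it in over $K$ iterations. In each iteration, one call to a *mask predictor* returns the conditional marginal of every masked token. An *unmasking schedule* selects some of the masked positions, and their tokens are drawn independently from these marginals.

### 1.1 The price of parallel unmasking

Tokens drawn in the same iteration lose their conditional dependence. This causes error even when the predictor is exact, and the schedule determines how much.

**Prior theory.** Most general guarantees concern schedules that choose positions uniformly at random. Li and Cai (2025) obtained KL error $O((\mathsf{TC}+\mathsf{DTC})/K)$. Chen et al. (2025) replaced the sum by the minimum, up to a logarithm, given estimates of these quantities. Zhao and Cai (2026) dispensed with the estimates by randomizing the batch sizes. Their two schedules achieve, respectively,
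$$\frac{\log L}{K}\,\mathsf{TC}\qquad\text{and}\qquad \frac{1+\log L}{K-1-\log L}\,\mathsf{DTC}. \tag{1}$$
Dmitriev et al. (2026) and Wainwright (2026) obtained $\widetilde O(1/K)$ bounds in terms of smaller quantities: the effective total correlation and the closely related aggregate unmasking growth complexity, which we denote by $\mathsf{UGC}$.

A second line of work uses the order of the sequence. Recursive bisection by blocks samples an order-$r$ Markov chain exactly in about $r\log_2(L/r)$ iterations (Bansal et al., 2026; Wen et al., 2026).

**Gap.** The measures in the first line of work are invariant under permutations of the positions. They charge for the dependence between neighboring tokens, and are therefore of order $L$ for ordinary Markov chains (see, e.g., Huang et al., 2026). Bisection avoids this charge but is fragile. Like any deterministic schedule with $K<L$, it has error $\log 2$ on some distribution whose only dependence is one repeated bit.

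Text has both local and global structure, such as syntax together with a topic or a constraint. This raises the following question.

> *Can one schedule, with no knowledge of the target, handle all short-range dependence for free and keep the $1/K$ rate on whatever dependence remains?*

### 1.2 Our contributions

We show that it can.

- **A smaller complexity measure (Theorem 1).** A single schedule has error $O(K^{-1}\log(2L/K))\cdot\mathcal C_r$, where $r\asymp K/\log(2L/K)$. No assumption is made on the target or the vocabulary. Up to universal constants, this implies both bounds in (1) and the $\mathsf{UGC}$ bound. It can be smaller than all three by a factor of order $L$.
- **General graphs (Theorem 2).** For any graph $G$ on the positions, $O(\mathrm{td}(G)+\log L)$ iterations make all dependence along $G$ free. Here $\mathrm{td}(G)$ is the treedepth.
- **Optimality (Theorem 3).** Neither the prefactor nor the range can be improved by more than a constant factor.

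The main new idea is a way to randomize a hierarchical schedule without breaking its precedence constraints. Each block of positions receives two random delays. One is propagated to later blocks and the other to earlier blocks. As a result, any token can be moved by one iteration in either direction at almost no cost in probability.

### 1.3 Related work

**Uniform positions.** The error of a schedule with uniform positions is a Riemann-sum error for an information curve (Chen et al., 2025; Lavenant and Zanella, 2025). Wainwright (2026) also tunes batch sizes to this curve using samples. That tuned guarantee is not comparable with ours in general, but no choice of sizes avoids the obstruction in Section 5.

**Position-aware schedules.** Luxembourg et al. (2025) proposed dilated unmasking. Bansal et al. (2026) and Wen et al. (2026) analyzed block bisection, which is the deterministic skeleton of our schedule. Wen et al. also determined the optimal number of rounds for several specific families. For mixing binary chains their $\log\log L$ bound is smaller than ours. Tsui et al. (2026) related error-free sampling of Markov random fields to treedepth. These results assume a given structure, whereas ours bounds the error on every target by its departure from that structure.

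**Techniques.** Our randomization descends from that of Zhao and Cai (2026), although the construction and the proof differ. We borrow several classical tools:

- random delays in scheduling (Leighton et al., 1994);
- the near shift-invariance of geometric noise, familiar from differential privacy (Ghosh et al., 2012);
- the greedy vectors of a submodular function (Edmonds, 1970);
- heavy-path decomposition (Sleator and Tarjan, 1983).

Bounding dependence through a latent mixture label follows Austin (2020).

### 1.4 Notation

We write $[L]=\{1,\dots,L\}$, $a_+=\max\{a,0\}$ and $X_A=(X_i)_{i\in A}$. Intervals $[a,b]$ of positions are intersected with $[L]$. Logarithms are natural unless a base is shown. The relation $\asymp$ hides universal constants. Throughout,
$$\Lambda:=\log_2(2L/K).$$

## 2 Preliminaries

**Unmasking process.** Let $X\sim p_{\mathsf{data}}$ take values in $\mathbb X^L$, where $\mathbb X$ is a finite vocabulary. Let $p_i^\star(\cdot\mid x_P)$ be the law of $X_i$ given $X_P=x_P$, and let $\widehat p_i(\cdot\mid x_P)$ be its learned approximation.

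A *schedule* $\pi$ is a distribution over sequences $S=(S^{(1)},\dots,S^{(K)})$ of disjoint sets covering $[L]$. Empty sets are allowed and are skipped. The *context* of $i\in S^{(k)}$ is $P_i=S^{(1)}\cup\dots\cup S^{(k-1)}$. Given $S$, the output has law
$$p_{Y^S_{\mathsf{out}}}(x)=\prod_{i=1}^L\widehat p_i(x_i\mid x_{P_i}),$$
and $p_{Y_{\mathsf{out}}}$ is the average of these laws over $S\sim\pi$.

**Information-theoretic measures.** For $r\ge0$, define
$$\begin{aligned}
\mathsf{TC}_r(X)&:=\sum_i I(X_i;X_{<i-r}\mid X_{[i-r,i-1]})=\sum_iH(X_i\mid X_{[i-r,i-1]})-H(X),\\
\mathsf{DTC}_r(X)&:=\sum_i I(X_i;X_{<i-r}\mid X_{>i})=H(X)-\sum_iH(X_i\mid X_{[L]\setminus[i-r,i]}).
\end{aligned}$$
Both are nonincreasing in $r$. At $r=0$ they equal $\mathsf{TC}$ and $\mathsf{DTC}$.

An order-$r$ Markov chain is a law $q(x)=\prod_i q_i(x_i\mid x_{[i-r,i-1]})$, not necessarily homogeneous. By Gibbs' inequality, $\mathsf{TC}_r(X)$ is the minimum of $\mathsf{KL}(p_{\mathsf{data}}\|q)$ over such $q$. The dual quantity $\mathsf{DTC}_r$ vanishes when $X$ is *$r$-dependent*, meaning that $X_{<i-r}$ and $X_{\ge i}$ are independent for every $i$.

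We also use the largest information across a cut,
$$\mathsf{MC}(X):=\max_{A\subseteq[L]}I(X_A;X_{A^{\mathrm c}}).$$
Appendix B shows that $\mathsf{MC}\le\mathsf{DTC}$ and $\mathsf{MC}\le4\,\mathsf{UGC}$.

For a finite-valued $U$ jointly distributed with $X$, the notation $(X\mid U)$ means that every entropy is also conditioned on $U$. The *nonlocal dependence* of $X$ at range $r$ is
$$\mathcal C_r(X):=\inf_U\Big\{I(U;X)+\min\big\{\mathsf{TC}_r(X\mid U),\ \mathsf{DTC}_r(X\mid U),\ \mathsf{MC}(X\mid U)\big\}\Big\}.$$
Taking $U$ constant gives
$$\mathcal C_r\le\min\{\mathsf{TC}_r,\mathsf{DTC}_r,4\,\mathsf{UGC}\}\le\min\{\mathsf{TC},\mathsf{DTC}\}. \tag{2}$$

**Graphs.** Let $G$ be a graph on $[L]$. An *elimination forest* of $G$ is a rooted forest on $[L]$ in which every edge of $G$ joins a vertex to one of its ancestors. The *treedepth* $\mathrm{td}(G)$ is the least height of such a forest, counted in vertices.

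A law is *Markov on $G$* if $X_A$ and $X_{A'}$ are independent given $X_C$ whenever $C$ separates $A$ from $A'$. Let $\mathsf{TC}_G(X)$ be the infimum of $\mathsf{KL}(p_{\mathsf{data}}\|q)$ over such laws $q$. Let $\mathsf{TC}_G(X\mid U)$ be its average over the conditional laws given $U$. Define
$$\mathcal C_G(X):=\inf_U\big\{I(U;X)+\min\{\mathsf{TC}_G(X\mid U),\mathsf{MC}(X\mid U)\}\big\}.$$

## 3 Main results

### 3.1 Unmasking scheme

**General framework.** A *plan* $\mathcal P$ consists of:

- a partition of $[L]$ into $n$ nonempty blocks $(B_v)_{v\in V}$;
- a listing of the positions in each block;
- a strict partial order $\prec$ on $V$.

For positions, write $i\prec j$ if the block of $i$ precedes that of $j$, or if they share a block in which $i$ is listed first. Let $d(i)$ be the size of the longest chain of positions ending at $i$. Set
$$\mathsf{ht}:=\max_i d(i),\qquad N:=\sum_{\Gamma}2^{|\Gamma|},$$
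where $\Gamma$ ranges over the maximal chains of $V$. These chains cover $V$, so $N\ge2n$.

For $z\in\{0,1,2,\dots\}^V$, the *weight* of a chain is the sum of its coordinates $z_u$. Let $a_v(z)$ be the largest weight of a chain ending at $v$. Let $b_v(z)$ be the largest weight of a chain starting at $v$. Let $W(z)$ be the largest weight of any chain.

Given $K\ge\mathsf{ht}+4$, put
$$R:=\Big\lfloor\frac{K-\mathsf{ht}}4\Big\rfloor,\qquad \eta:=\frac{4\log N}{R},\qquad\chi(w):=\min\{1,(2-w/R)_+\}.$$
The schedule $\pi(K,\mathcal P)$ has two steps.

- **Draw the delays.** Let $\gamma(z)=\prod_{v}(1-e^{-\eta})e^{-\eta z_v}$. Draw $\xi$ and $\zeta$ independently from $\mu(z)\propto\gamma(z)\chi(W(z))$.
- **Assign the iterations.** Unmask position $i\in B_v$ in iteration
$$t_i:=2R+d(i)+a_v(\xi)-b_v(\zeta). \tag{3}$$

On the support of $\mu$ we have $W<2R$. Hence $1\le t_i\le K$ always, and the budget of $K$ iterations is never exceeded. One can sample $\mu$ by rejection from $\gamma$, with acceptance probability at least $1/2$ (Appendix A.2).

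**The sequence plan $\mathcal P_r$.** For $r\geq 1$, cut $[L]$ into consecutive blocks $B_1,\dots,B_n$ of length $r$, where the last may be shorter. List each block from left to right. Build one balanced binary search tree on the even indices in $[n]$ and another on the odd indices. Order the blocks as follows.

- Among even blocks, ancestors precede descendants.
- Among odd blocks, descendants precede ancestors.
- Every even block precedes every odd block.

Two blocks that are active together are then separated by a fully revealed block and also by a fully masked block. The first separation serves Markov chains, and the second serves finitely dependent processes.

**The graph plan $\mathcal P_G$.** Take an elimination forest of height $\mathrm{td}(G)$, with roots at depth one. Put $\ell=\lceil\log_2(2L)\rceil$ and $s=\lceil\mathrm{td}(G)/\ell\rceil$. From each non-leaf vertex whose depth is not a multiple of $s$, keep one edge to a child with the largest subtree. Discard all other edges.

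The resulting paths are the blocks, each listed from top to bottom. Contracting them in the original forest gives a rooted forest on the blocks, and $\prec$ is its ancestor order.

### 3.2 Theoretical guarantee

**Definition 1.** The prediction error under a schedule $\pi$ is
$$\varepsilon_{\mathsf{pred}}(\pi):=\mathbb E_{S\sim\pi}\,\mathbb E_X\sum_{i=1}^L\mathsf{KL}\big(p_i^\star(\cdot\mid X_{P_i})\,\|\,\widehat p_i(\cdot\mid X_{P_i})\big).$$

This is the excess log-loss on the contexts that $\pi$ uses. It vanishes for an exact predictor. For schedules with uniform positions, it equals the prediction error of Zhao and Cai (2026).

Below, $C_0$ and $C_1$ are universal constants. The proofs give $C_0=1200$ and $C_1=3700$, which we have not tried to optimize.

**Theorem 1.** *Suppose $C_0\Lambda\le K\le L$. Let $r=\lfloor K/(32\Lambda)\rfloor$ and $\pi=\pi(K,\mathcal P_r)$. For every data distribution and every mask predictor,*
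$$\mathsf{KL}(p_{\mathsf{data}}\|p_{Y_{\mathsf{out}}})\le\mathbb E_{S\sim\pi}\,\mathsf{KL}(p_{\mathsf{data}}\|p_{Y^S_{\mathsf{out}}})\le C_1\frac{\log_2(2L/K)}{K}\,\mathcal C_r(X)+\varepsilon_{\mathsf{pred}}(\pi).$$

**Theorem 2.** *Let $G$ be a graph on $[L]$, let $K\ge4\,\mathrm{td}(G)+C_0\log_2(2L)$, and let $\pi=\pi(K,\mathcal P_G)$. For every data distribution and every mask predictor,*
$$\mathsf{KL}(p_{\mathsf{data}}\|p_{Y_{\mathsf{out}}})\le\mathbb E_{S\sim\pi}\,\mathsf{KL}(p_{\mathsf{data}}\|p_{Y^S_{\mathsf{out}}})\le C_1\frac{\log_2(2L)}{K}\,\mathcal C_G(X)+\varepsilon_{\mathsf{pred}}(\pi).$$

The lower bounds apply to a wider class of samplers. A *$K$-iteration policy* may choose each batch using randomness, the tokens revealed so far, and full knowledge of $p_{\mathsf{data}}$. It draws the tokens of each batch independently from their exact conditional marginals. It never remasks, and it always finishes within $K$ iterations.

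**Theorem 3.**

*(i) Let $1\le r\le L$ and $K<\frac r4\log_2(2L/r)$. For every $\varepsilon>0$, there is an order-$r$ Markov chain on which every $K$-iteration policy has $\mathsf{KL}(p_{\mathsf{data}}\|p_{Y_{\mathsf{out}}})>\varepsilon$. If $K<\mathrm{td}(G)$, the same conclusion holds for some law that is Markov on $G$.*

*(ii) Let $K\le L/8$ and $\beta>0$. There is a distribution with $H(X)\le\beta$, and hence $\mathcal C_r,\mathcal C_G\le\beta$, on which every $K$-iteration policy has*
$$\mathsf{KL}(p_{\mathsf{data}}\|p_{Y_{\mathsf{out}}})\ge\frac{\log_2(2L/K)}{50K}\,\beta.$$

The hard distributions use very large vocabularies, so Theorem 3 concerns bounds that are uniform in the vocabulary. Part (i) is in the spirit of Wen et al. (2026) and Tsui et al. (2026). Part (ii) parallels a bound of Chen et al. (2025) for fixed batch sizes and uniform positions.

**Corollary 1.** *Let $1\le r\le L$ and $\beta,\varepsilon>0$. With an exact predictor, the least $K$ for which KL error $\varepsilon$ is achievable on all distributions with $\mathcal C_r\le\beta$ satisfies*
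$$K\asymp m\log(2L/m),\qquad m:=\min\{L,\ r+\beta/\varepsilon\}.$$

These results have the following consequences.

- *One schedule for both regimes.* By (2), Theorem 1 gives the $\mathsf{TC}$ and $\mathsf{DTC}$ rates simultaneously. Its constants, including the one in the lower limit on $K$, are larger than those of Zhao and Cai.
- *The costs add.* Up to the logarithm, range $r$ and residual dependence $\beta$ cost $r+\beta/\varepsilon$ iterations. Running an existing schedule inside each round of bisection would multiply the two costs.
- *No tuning.* The schedule is not told $r$, $U$, or which term attains the minimum in $\mathcal C_r$. As $K$ grows, the prefactor shrinks and the free range widens.

The following families illustrate the gain. In each of them $\mathsf{TC}$, $\mathsf{DTC}$ and $\mathsf{UGC}$ can all be of order $L$. We take the predictor to be exact.

- *Topic mixtures.* For a mixture of $M$ order-$r$ Markov chains, let $U$ be the label. Then $\mathcal C_r\le\log M$, so $O((r+\varepsilon^{-1}\log M)\log L)$ iterations suffice.
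- *Constrained generation.* Let $p_{\mathsf{data}}=q(\cdot\mid E)$, where $q$ is an order-$r$ Markov chain and $E$ is any event. Then $\mathcal C_r\le\mathsf{KL}(p_{\mathsf{data}}\|q)=\log(1/q(E))$. For a mixture of $M$ such laws, $\mathcal C_r$ is at most $\log M$ plus the largest of these costs.
- *Mixing processes.* By the chain rule, $\mathsf{DTC}_r\le L\max_iI(X_{<i-r};X_{\ge i})$. If this mutual information decays exponentially in $r$, then $O(\log L\cdot\log(L/\varepsilon))$ iterations suffice. No assumption on conditional laws is needed.

## 4 Analysis

### 4.1 Analysis for sequences (Proof of Theorem 1)

Steps 1–3 apply to any plan.

**Step 1: Separating the prediction error.** Taking logarithms in the formula for $p_{Y^S_{\mathsf{out}}}$ gives the standard identity (Li and Cai, 2025; Ben-Hamu et al., 2025)
$$\mathbb E_S\,\mathsf{KL}(p_{\mathsf{data}}\|p_{Y^S_{\mathsf{out}}})=\mathbb E_S\,\mathcal E(S)+\varepsilon_{\mathsf{pred}}(\pi),\qquad \mathcal E(S):=\sum_iH(X_i\mid X_{P_i})-H(X). \tag{4}$$
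The first inequality in Theorems 1 and 2 is convexity of KL divergence. It remains to bound $\mathbb E\,\mathcal E(S)$.

**Step 2: Moving a token by one iteration.** Define $t_i$ by (3) for all nonnegative integer vectors $\xi,\zeta$, including those outside the support of $\mu$. Put
$$P_i^-:=\{j:t_j<t_i\},\qquad P_i^+:=\{j\ne i:t_j\le t_i\}.$$
Thus $P_i^-$ is the actual context of $i$, and $P_i^+$ adds the rest of its batch. Let $e_v$ be the unit vector at $v$. The next two lemmas, proved in Appendices A.1 and A.2, show that these two sets have nearly the same law.

**Lemma 1.** *If $i\prec j$, then $t_i<t_j$. Moreover, for $i\in B_v$,*
$$P_i^-(\xi+e_v,\zeta)=P_i^+(\xi,\zeta),\qquad P_i^+(\xi,\zeta+e_v)=P_i^-(\xi,\zeta).$$

**Lemma 2.** *For every $v\in V$ and every function $g$ with values in $[0,\Delta]$,*
$$\mathbb E_{z\sim\mu}\,g(z+e_v)\le e^\eta\,\mathbb E_{z\sim\mu}\,g(z)+\frac{\Delta}{nR}.$$

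Lemma 2 allows a delay to be raised but not lowered. This is why the construction needs two families of delays.

**Step 3: Bounding the error by a diameter.** Call a total order $\sigma$ on $[L]$ *admissible* if it extends $\prec$. Define
$$y_i^\sigma:=H(X_i\mid X_{\{j:\,j<_\sigma i\}}),\qquad \mathcal D:=\max_{\sigma,\sigma'\text{ admissible}}\ \sum_i(y_i^\sigma-y_i^{\sigma'})_+ .$$
The chain rule gives $\sum_iy_i^\sigma=H(X)$ for every $\sigma$. The number $\mathcal D$ measures how much this decomposition can change with the order. For admissible $\sigma$, the value $y_i^\sigma$ lies between
$$\underline y_i:=H(X_i\mid X_{\{j:\,j\not\succeq i\}})\qquad\text{and}\qquad\overline y_i:=H(X_i\mid X_{\{j:\,j\prec i\}}).$$
Write $\underline y_i(U)$ and $\overline y_i(U)$ for the versions conditioned on $U$. The next lemma is proved in Appendix A.3.

**Lemma 3.** *(a) We have $\sum_i(\overline y_i-\underline y_i)\le n\mathcal D$.*

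*(b) For every $U$,*
$$\mathcal D\le I(U;X)+\min\Big\{\sum_i\overline y_i(U)-H(X\mid U),\ \ H(X\mid U)-\sum_i\underline y_i(U),\ \ \mathsf{MC}(X\mid U)\Big\}.$$

**Proposition 1.** *If $K\ge\max\{2\,\mathsf{ht},50\log N\}$, then $\pi(K,\mathcal P)$ satisfies*
$$\mathbb E\,\mathcal E(S)\le\frac{160\log N}{K}\,\mathcal D.$$

*Proof.* Let $y_i^\pm:=H(X_i\mid X_{P_i^\pm})$, viewed as functions of $(\xi,\zeta)$. Let $\sigma$ sort the positions by $t_i$, breaking ties by index. By Lemma 1, $\sigma$ is admissible and
$$\underline y_i\le y_i^+\le y_i^\sigma\le y_i^-\le\overline y_i .$$
In particular, $\mathcal E(S)=\sum_i(y_i^--y_i^\sigma)\le\sum_i(y_i^--y_i^+)$.

Fix a deterministic admissible order $\sigma_0$. Put $c_i=y_i^{\sigma_0}$ and $\Delta_i=\overline y_i-\underline y_i$, and let $B_v$ be the block containing $i$.

We use Lemma 2 twice. First apply it to $(y_i^+-c_i)_+$ as a function of $\zeta$, with $\xi$ fixed. Then apply it to $(c_i-y_i^-)_+$ as a function of $\xi$, with $\zeta$ fixed. Both functions take values in $[0,\Delta_i]$. By Lemma 1, the results are
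$$\begin{aligned}
\mathbb E(y_i^--c_i)_+&\le e^\eta\,\mathbb E(y_i^+-c_i)_++\Delta_i/(nR),\\
\mathbb E(c_i-y_i^+)_+&\le e^\eta\,\mathbb E(c_i-y_i^-)_++\Delta_i/(nR).
\end{aligned}$$
We also have the identity
$$y_i^--y_i^+=\big[(y_i^--c_i)_+-(y_i^+-c_i)_+\big]+\big[(c_i-y_i^+)_+-(c_i-y_i^-)_+\big].$$
Taking expectations and using $y_i^+\le y_i^\sigma\le y_i^-$ gives
$$\mathbb E(y_i^--y_i^+)\le(e^\eta-1)\,\mathbb E\big[(y_i^\sigma-c_i)_++(c_i-y_i^\sigma)_+\big]+\frac{2\Delta_i}{nR}.$$
Sum over $i$. The definition of $\mathcal D$ and Lemma 3(a) yield
$$\mathbb E\,\mathcal E(S)\le2\big(e^\eta-1+1/R\big)\mathcal D.$$

Since $N\ge2$, we have $K\ge35$, and so $R\ge(K/2-3)/4\ge K/10$. Thus $\eta\le40(\log N)/K\le0.8$. It follows that $e^\eta-1\le1.6\eta$ and $1/R=\eta/(4\log N)\le0.4\eta$. The bound is therefore at most $4\eta\mathcal D\le160(\log N)\mathcal D/K$. ∎

**Step 4: Bounding the diameter of the sequence plan.** The following lemma is proved in Appendix A.4.

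**Lemma 4.** *Let $n=\lceil L/r\rceil$ and $\ell=\lceil\log_2(n+1)\rceil$. The plan $\mathcal P_r$ has $\mathsf{ht}\le2\ell r$, $N\le2^{4\ell}$ and $\mathcal D\le\mathcal C_r(X)$.*

In Theorem 1 we have $\Lambda\ge1$ and $r\ge K/(64\Lambda)$. Using $\Lambda\le2^\Lambda-1$, we get
$$n+1\le L/r+2\le32\Lambda2^\Lambda+2\le32\cdot4^\Lambda .$$
Hence $\ell\le2\Lambda+6\le8\Lambda$. This gives $\mathsf{ht}\le K/2$ and $\log N\le23\Lambda$. Proposition 1 applies, and with (4) it proves Theorem 1. ∎

### 4.2 Analysis for graphs (Proof of Theorem 2)

Only Step 4 changes. Its replacement is proved in Appendix A.5.

**Lemma 5.** *With $\ell=\lceil\log_2(2L)\rceil$, the plan $\mathcal P_G$ has $\mathsf{ht}\le2\,\mathrm{td}(G)+2\ell$, $N\le2^{3\ell}$ and $\mathcal D\le\mathcal C_G(X)$.*

Since $\ell\le2\log_2(2L)$, the hypothesis of Theorem 2 implies that of Proposition 1. The theorem follows from (4). ∎

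### 4.3 Analysis of the lower bounds (Proof of Theorem 3)

**Step 1: Layered distributions.** Give each nonempty $A\subseteq[L]$ an integer $w_A\ge0$. Let the variables $Z_A$ be independent and uniform on $\{0,1\}^{w_A}$. Set $X_i=(Z_A)_{A\ni i}$, padded to a common vocabulary, and let $p$ be the law of $X$. Then
$$H(X_i\mid X_P)=\log2\sum_{A\ni i,\ A\cap P=\varnothing}w_A,\qquad \mathcal E(S)=\log2\sum_Aw_A\big(m_A(S)-1\big). \tag{5}$$
Here $m_A(S)$ is the number of elements of $A$ in the first batch that meets $A$.

Let $\mathcal E_*$ be the minimum of $\mathcal E(S)$ over all $S$ with $K$ batches. Let $h_2$ denote binary entropy. The next lemma is proved in Appendix A.6.

**Lemma 6.** *Let $0<\alpha\le1$ and $p_{\mathsf{data}}=\alpha p+(1-\alpha)\delta_{(\bot,\dots,\bot)}$, where $\bot$ is a new symbol. Every $K$-iteration policy has KL error at least $\alpha(\mathcal E_*-L\log K)-h_2(\alpha)$.*

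**Step 2: Part (i).** Let $w_A=w$ if $A$ is connected in $G$, and $w_A=0$ otherwise. A connected set that avoids a separator cannot meet both of its sides. Hence $p$ is Markov on $G$.

Suppose that $\mathcal E(S)=0$. By (5), every connected set then has a unique earliest position. Make this position the root of each component, delete it, and recurse. The result is an elimination forest along which iteration numbers strictly increase. Therefore $K\ge\mathrm{td}(G)$.

So if $K<\mathrm{td}(G)$, then $\mathcal E_*\ge w\log2$. Lemma 6 with $\alpha=1$ and large $w$ proves the claim for graphs.

Now let $G$ join all positions at distance at most $r$. Then $p$ is an order-$r$ Markov chain. It suffices to show that $\mathcal E(S)=0$ forces $K\ge\frac r4\log_2(2L/r)$.

Put $J=\lfloor\log_2(L/r)\rfloor$ and start with an interval of length $r2^J$. Suppose the current interval has length at least $r$ and contains at most $r/2$ revealed positions. As long as fewer than $r$ of its positions are revealed, its masked positions form a nonempty connected set. Each iteration therefore reveals at most one of them. After at least $r/2$ further iterations, exactly $r$ are revealed.

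At that moment, one half of the interval contains at most $r/2$ revealed positions, and we pass to that half. The argument runs for $J+1$ stages. Hence $K\ge(J+1)r/2\ge\frac r4\log_2(2L/r)$.

**Step 3: Part (ii).** Take
$$w_A=w\int_0^1s^{|A|-1}(1-s)^{L-|A|+K}\,ds,$$
where $w$ is a multiple of the denominators of these rational integrals. Measure entropy in units of $w\log2$. For $i\notin P$, equation (5) and the binomial theorem give
$$H(X_i\mid X_P)=\int_0^1(1-s)^{|P|+K}ds=\frac1{|P|+K+1}.$$
Put $\lambda=\log\frac{L+K+1}{K+1}$. Since $1/j\le\log(1+1/j)+1/(2j^2)$, we have
$$H(X)=\sum_{j=K+1}^{K+L}\frac1j\le\lambda+\frac1{2K}.$$
Let $u_k=K+1+|S^{(1)}|+\dots+|S^{(k)}|$. The AM–GM inequality gives
$$\sum_iH(X_i\mid X_{P_i})=\sum_{k=1}^K\Big(\frac{u_k}{u_{k-1}}-1\Big)\ge K(e^{\lambda/K}-1)\ge\lambda+\frac{\lambda^2}{2K}.$$
For $K\le L/8$, we have $\lambda\ge\log5>\sqrt2$ and $\lambda\ge(\Lambda-2)\log2\ge\Lambda/3$. Therefore
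$$\mathcal E_*\ge\frac{\lambda^2}{4K}\ge\frac{\lambda}{8K}H(p)\ge\frac{\Lambda}{24K}H(p).$$

Return to natural units, set $\alpha=\beta/(2H(p))$, and let $w\to\infty$, so that $\alpha\to0$. The entropy of $p_{\mathsf{data}}$ is $\beta/2+h_2(\alpha)$, which is eventually at most $\beta$. Lemma 6 bounds the error below by $\Lambda\beta/(48K)-o(1)$. This proves part (ii). ∎

Corollary 1 is derived in Appendix B.

## 5 An explicit example

A binary example shows that the gain over earlier schedules is real, and not an artifact of their analysis. Let $L\geq4$ be even. Let $U,Z_1,\dots,Z_{L/2}$ be independent fair bits, and set
$$X_{2j-1}=Z_j,\qquad X_{2j}=Z_j\oplus U.$$
Then $\mathsf{TC}$, $\mathsf{DTC}$ and $\mathsf{UGC}$ are all of order $L$. Given $U$, the sequence is a first-order Markov chain, so $\mathcal C_1\le\log2$. By Theorem 1, $O(\varepsilon^{-1}\log L)$ iterations give error $\varepsilon\le1$.

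Now take any schedule that chooses batch sizes in an arbitrary way and then places the positions uniformly at random. Let $Q$ count the pairs $\{2j-1,2j\}$ that share a batch. Conditioning on $U$ gives
$$\sum_iH(X_i\mid X_{P_i})\ge(L/2+Q)\log2,$$
while $H(X)=(L/2+1)\log2$.

Given batch sizes $s_1,\dots,s_K$, a pair shares a batch with probability
$$\frac{\sum_ks_k(s_k-1)}{L(L-1)}\ge\frac{L/K-1}{L-1}.$$
Consequently,
$$\mathbb E_S\,\mathsf{KL}(p_{\mathsf{data}}\|p_{Y^S_{\mathsf{out}}})\ge\frac{\log2}{2}\Big(\frac LK-3\Big).$$
Such a schedule needs $\Omega(L)$ iterations to keep this quantity bounded, even if its sizes are tuned to the target. This covers both schedules of Zhao and Cai (2026).

## 6 Discussion

Parallel unmasking has two separate costs. Local dependence costs a number of iterations that does not depend on its strength or on the target accuracy. Only the remaining dependence produces an error of order $1/K$. One randomized schedule attains the optimal order of both costs.

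Three questions remain. First, our constants are too large for the bounds to be informative at current context lengths, and the sharp constants are unknown. Second, the schedule relies on a known geometry, such as the order of a sentence or the grid of an image. It does not discover hidden locality. Third, $\varepsilon_{\mathsf{pred}}$ is measured on the structured masks that the schedule visits. A predictor can be trained on these masks, but we give no guarantee for transfer from training on uniform masks.

## References

- Austin, J., Johnson, D., Ho, J., Tarlow, D., and van den Berg, R. (2021). Structured denoising diffusion models in discrete state-spaces. *NeurIPS*.
- Austin, T. (2020). Multi-variate correlation and mixtures of product measures. *Kybernetika*, 56.
- Bansal, V., Cho, C., Kumar, S., Sanghavi, S., and Sarkar, P. (2026). Walk fast but be careful: Understanding parallel sampling in masked diffusion. arXiv:2606.22976.
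- Ben-Hamu, H., Gat, I., Severo, D., Nolte, N., and Karrer, B. (2025). Accelerated sampling from masked diffusion models via entropy bounded unmasking. arXiv:2505.24857.
- Chen, S., Cong, K., and Li, J. (2025). Optimal inference schedules for masked diffusion models. arXiv:2511.04647.
- Dmitriev, D., Huang, Z., and Wei, Y. (2026). Efficient sampling with discrete diffusion models: Sharp and adaptive guarantees. arXiv:2602.15008.
- Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.
- Feige, U., Mirrokni, V., and Vondrák, J. (2011). Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 40.
- Ghosh, A., Roughgarden, T., and Sundararajan, M. (2012). Universally utility-maximizing privacy mechanisms. *SIAM J. Comput.*, 41.
- Huang, B., Li, R., and Montanari, A. (2026). Point-to-set correlations and masked diffusions. arXiv:2612.06473.
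- Lavenant, H. and Zanella, G. (2025). Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544.
- Leighton, F. T., Maggs, B., and Rao, S. (1994). Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14.
- Li, G. and Cai, C. (2025). Breaking AR's sampling bottleneck: Provable acceleration via diffusion language models. arXiv:2505.21400.
- Luxembourg, O., Permuter, H., and Nachmani, E. (2025). Plan for speed: Dilated scheduling for masked diffusion language models. arXiv:2506.19037.
- Nie, S., et al. (2025). Large language diffusion models. arXiv:2502.09992.
- Sahoo, S., et al. (2024). Simple and effective masked diffusion language models. *NeurIPS*.
- Sleator, D. and Tarjan, R. (1983). A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 26.
- Tsui, T. Y., Gu, J., and Liu, L. (2026). The lattice of transition laws. arXiv:2610.11216.
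- Wainwright, M. J. (2026). The data geometry of masking diffusion: Certified-optimal schedules via unmasking growth complexity. arXiv:2608.13520.
- Wen, C., Liang, W., Lu, J., and Lin, Z. (2026). Serial depth of adaptive parallel sampling: Lower bounds and schedules for masked diffusion models. arXiv:2608.25505.
- Zhao, Y. and Cai, C. (2026). Adaptation to intrinsic dependence in diffusion language models. arXiv:2602.20126.

## A Proof of main lemmas

### A.1 Proof of Lemma 1

If $v\preceq w$, then $a_v\le a_w$ and $b_v\ge b_w$, because chains can be extended and weights are nonnegative. Also, $i\prec j$ implies $d(i)<d(j)$. Hence $i\prec j$ implies $t_i<t_j$ for all delays.

Fix $i\in B_v$. By the previous paragraph, a position $j\prec i$ always lies in both sets $P_i^\pm$, and a position $j\succ i$ lies in neither. It remains to consider $j\in B_w$ with $w$ incomparable to $v$.

No chain contains both $v$ and $w$. So $t_j$ depends on neither $\xi_v$ nor $\zeta_v$. On the other hand, every chain that ends or starts at $v$ contains $v$. Raising $\xi_v$ by one therefore raises $t_i$ by exactly one, and raising $\zeta_v$ by one lowers $t_i$ by exactly one.

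For integers, $t_j<t_i+1$ is equivalent to $t_j\le t_i$, and $t_j\le t_i-1$ is equivalent to $t_j<t_i$. These two equivalences give the two identities. ∎

### A.2 Proof of Lemma 2

Under $\gamma$, the coordinates are independent and satisfy $\mathbb E e^{\eta z_v/2}=1+e^{-\eta/2}\le2$. Markov's inequality and a union bound over maximal chains give
$$\gamma(W\ge R)\le\sum_\Gamma2^{|\Gamma|}e^{-\eta R/2}=N\cdot N^{-2}=1/N.$$
The normalizing constant $\Psi=\sum_z\gamma(z)\chi(W(z))$ is therefore at least $1-1/N\ge1/2$.

The function $\chi$ is nonincreasing and $(1/R)$-Lipschitz, and it equals one on $[0,R]$. Also, $W(z+e_v)\le W(z)+1$. Hence
$$\chi(W(z))\le\chi(W(z+e_v))+R^{-1}\mathbf 1\{W(z)\ge R\}.$$
Since $\gamma(z)=e^\eta\gamma(z+e_v)$ and $0\le g\le\Delta$, we obtain
$$\begin{aligned}
\Psi\,\mathbb E_\mu g(z+e_v)&\le e^\eta\sum_z\gamma(z+e_v)\,\chi(W(z+e_v))\,g(z+e_v)+\frac{\Delta}{RN}\\
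&\le e^\eta\,\Psi\,\mathbb E_\mu g(z)+\frac{\Delta}{RN}.
\end{aligned}$$
Divide by $\Psi$ and use $N\Psi\ge N-1\ge n$. ∎

### A.3 Proof of Lemma 3

**Part (a).** Fix a block $v$. There is an admissible order $\sigma$ that lists the blocks $u\prec v$, then $B_v$, then the rest. There is also an admissible order $\sigma'$ that lists the blocks $u\not\succeq v$, then $B_v$, then the rest.

For every $i\in B_v$ we have $y_i^\sigma=\overline y_i$ and $y_i^{\sigma'}=\underline y_i$. Hence $\sum_{i\in B_v}(\overline y_i-\underline y_i)\le\mathcal D$. Sum over the $n$ blocks.

**Part (b).** Fix admissible orders $\sigma$ and $\sigma'$. Let $y_i^\sigma(U)$ be the version of $y_i^\sigma$ conditioned on $U$. The differences
$$y_i^\sigma-y_i^\sigma(U)=I(U;X_i\mid X_{\{j<_\sigma i\}})$$
are nonnegative and sum to $I(U;X)$. The same holds for $\sigma'$. Therefore
$$\sum_i(y_i^\sigma-y_i^{\sigma'})_+\le I(U;X)+T,\qquad T:=\sum_i\big(y_i^\sigma(U)-y_i^{\sigma'}(U)\big)_+ .$$

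Each summand of $T$ is at most $\overline y_i(U)-y_i^{\sigma'}(U)$. It is also at most $y_i^\sigma(U)-\underline y_i(U)$. Summing either bound with the chain rule gives the first two terms of the minimum.

For the third term, let $A$ be the set of indices with a positive summand. Conditioning reduces entropy, so
$$\sum_{i\in A}y_i^\sigma(U)\le H(X_A\mid U),\qquad\sum_{i\in A}y_i^{\sigma'}(U)\ge H(X_A\mid X_{A^{\mathrm c}},U).$$
Thus $T\le I(X_A;X_{A^{\mathrm c}}\mid U)\le\mathsf{MC}(X\mid U)$. ∎

### A.4 Proof of Lemma 4

**Size of the plan.** Each of the two trees has height at most $\ell$. A maximal chain consists of one root-to-leaf path from each nonempty tree. So it has at most $2\ell$ blocks, and there are at most $n^2\le2^{2\ell}$ maximal chains. This gives the bounds on $\mathsf{ht}$ and $N$.

**A neighbor property.** Insert the block indices one at a time, in any order that extends $\prec$. We claim that when $v$ is inserted, the nearest inserted index on each side, if there is one, precedes $v$ in $\prec$.

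If $v$ is odd, these indices are $v\pm1$. They are even and so precede $v$.

If $v$ is even, the inserted indices are even and form a set closed under taking ancestors. Let $u$ be the nearest one on either side. The lowest common ancestor of $u$ and $v$ lies weakly between them, and it has already been inserted. It must therefore equal $u$, so $u\prec v$.

The reverse of $\prec$ has the same form as $\prec$, with the parities exchanged. It therefore has the neighbor property too.

**An inequality for submodular functions.** Let $f$ be submodular with $f(\varnothing)=0$. Write $f(A\mid C)=f(A\cup C)-f(C)$. Among sets $C$ disjoint from $A$, this quantity decreases as $C$ grows. We show that any order on these blocks with the neighbor property satisfies
$$\sum_if(i\mid\{j:j\prec i\})\le\sum_if(i\mid[i-r,i-1]), \tag{6}$$
whatever the listing within blocks.

Let $B_{\prec v}$ be the union of the blocks preceding $v$. By telescoping within each block, the left side of (6) equals $\sum_vf(B_v\mid B_{\prec v})$.

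To a set of inserted indices $v_1<\dots<v_k$, assign the potential $\sum_{j}f(B_{v_j}\mid B_{v_{j-1}})$, where $B_{v_0}=\varnothing$. Suppose $v$ is inserted between $u$ and $w$, treating a missing neighbor as an empty block. The potential changes by
$$\begin{aligned}
f(B_v\mid B_u)+f(B_w\mid B_v)-f(B_w\mid B_u)
&\ge f(B_v\mid B_u)+f(B_w\mid B_u\cup B_v)-f(B_w\mid B_u)\\
&=f(B_v\mid B_u\cup B_w)\\
&\ge f(B_v\mid B_{\prec v}).
\end{aligned}$$
The last step uses the neighbor property. So the left side of (6) is at most the final potential, which is
$$\sum_vf(B_v\mid B_{v-1})=\sum_v\sum_{i\in B_v}f\big(i\mid B_{v-1}\cup(B_v\cap[1,i-1])\big).$$
Each conditioning set here contains $[i-r,i-1]$. This proves (6).

**Conclusion.** Apply (6) to $f(A)=H(X_A\mid U)$. This gives
$$\sum_i\overline y_i(U)-H(X\mid U)\le\mathsf{TC}_r(X\mid U).$$
Next apply (6), with the order on positions reversed, to the submodular function $f(A)=H(X_{A^{\mathrm c}}\mid U)-H(X\mid U)$. For this function, $f(i\mid C)=-H(X_i\mid X_{[L]\setminus(C\cup\{i\})},U)$. Hence
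$$H(X\mid U)-\sum_i\underline y_i(U)\le\mathsf{DTC}_r(X\mid U).$$
Lemma 3(b) now gives $\mathcal D\le\mathcal C_r(X)$. ∎

### A.5 Proof of Lemma 5

Every block has at most $s$ vertices. Consider a path down from a root of the elimination forest, and count the discarded edges on it.

At most $\ell-1$ of them leave a vertex whose depth is a multiple of $s$, because $\mathrm{td}(G)\le s\ell$. Each of the others at least halves the size of the current subtree. So there are at most $\log_2L\le\ell-1$ of those.

A chain therefore has at most $2\ell$ blocks, and $\mathsf{ht}\le2\ell s\le2\,\mathrm{td}(G)+2\ell$. The forest of blocks has at most $L\le2^\ell$ leaves, so $N\le2^{3\ell}$.

Let $\mathrm{an}(i)$ be the set of proper ancestors of $i$ in the elimination forest. This set separates $i$, in $G$, from all other vertices outside the subtree of $i$. Ordering parents before children, we see that every $q$ that is Markov on $G$ factorizes as $q(x)=\prod_iq(x_i\mid x_{\mathrm{an}(i)})$.

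We also have $\mathrm{an}(i)\subseteq\{j:j\prec i\}$. Gibbs' inequality then gives
$$\mathsf{KL}(p_X\|q)\ge\sum_iH(X_i\mid X_{\mathrm{an}(i)})-H(X)\ge\sum_i\overline y_i-H(X).$$
Apply this to each conditional law given $U$, and average. The result is $\sum_i\overline y_i(U)-H(X\mid U)\le\mathsf{TC}_G(X\mid U)$. Lemma 3(b) completes the proof. ∎

### A.6 Proof of Lemma 6

Let $x$ be in the support of $p$. Under $p$, each conditional marginal is uniform on its support. Therefore
$$\prod_ip(x_i\mid x_{P_i})=\exp\Big(-\sum_iH(X_i\mid X_{P_i})\Big)=e^{-\mathcal E(S)}p(x).$$
Passing from $p$ to $p_{\mathsf{data}}$ multiplies the factors with empty context by $\alpha$ and leaves the others unchanged.

The probability that a policy follows $S$ and outputs $x$ is the product of these factors and the probabilities of its own choices. The latter are at most one. There are $K^L$ sequences $S$, so
$$p_{Y_{\mathsf{out}}}(x)\le K^Le^{-\mathcal E_*}p(x).$$
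Use this bound on the support of $p$, and use $p_{Y_{\mathsf{out}}}(\bot,\dots,\bot)\le1$. We obtain
$$\mathsf{KL}(p_{\mathsf{data}}\|p_{Y_{\mathsf{out}}})\ge(1-\alpha)\log(1-\alpha)+\alpha\log\alpha+\alpha(\mathcal E_*-L\log K).\qquad∎$$

## B Proof of auxiliary results

### B.1 Comparison with earlier measures

For any $A$, the chain rule gives
$$\sum_iH(X_i\mid X_{[L]\setminus\{i\}})\le H(X_A\mid X_{A^{\mathrm c}})+H(X_{A^{\mathrm c}}\mid X_A)=H(X)-I(X_A;X_{A^{\mathrm c}}).$$
Hence $\mathsf{MC}\le\mathsf{DTC}\le H(X)$.

Let $A_t$ contain each position independently with probability $t$, and let $\Phi(t)=\mathbb E\,H(X_{A_t})$. This function is concave, by submodularity of entropy. Wainwright's aggregate complexity is
$$\mathsf{UGC}=\int_0^1t(1-t)\big(-\Phi''(t)\big)\,dt.$$
Integration by parts gives
$$\mathbb E\,I(X_{A_{1/2}};X_{A_{1/2}^{\mathrm c}})=2\Phi(\tfrac12)-\Phi(0)-\Phi(1)=\int_0^1\min\{t,1-t\}\big(-\Phi''(t)\big)\,dt\le2\,\mathsf{UGC}.$$
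Feige et al. (2011) proved that a nonnegative symmetric submodular function has mean at least half its maximum on a uniformly random set. The function $A\mapsto I(X_A;X_{A^{\mathrm c}})$ is of this kind. Therefore $\mathsf{MC}\le4\,\mathsf{UGC}$. ∎

### B.2 Proof of Corollary 1

Write $\phi(x)=x\log_2(2L/x)$. For $0<x\le L$ we have $x\le\phi(x)\le2L$.

**Upper bound.** Let $K=\lceil C_1\phi(m)\rceil$. If $K\ge L$, unmasking one token per iteration is exact and uses $L\le K$ iterations.

Otherwise $m=r+\beta/\varepsilon$. Since $K\ge m$, we have $\Lambda\le\log_2(2L/m)$, and so $K/\Lambda\ge C_1m$. Theorem 1 then applies with a range of at least $r$. It gives error at most $\beta/m\le\varepsilon$.

**Lower bound.** Suppose $K$ iterations suffice. Theorem 3(i) gives $K\ge\phi(r)/4$.

Let $b=\min\{L,\beta/\varepsilon\}$. By Theorem 3(ii), either $K>L/8$ or $\Lambda\le50K/b$. In the first case, $K\ge\phi(b)/16$. In the second,
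$$\log_2(2L/b)=\Lambda+\log_2(K/b)\le51K/b,$$
so $K\ge\phi(b)/51$.

Finally, $\max\{r,b\}\le m\le r+b$ implies $\phi(m)\le\phi(r)+\phi(b)\le55K$. ∎
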